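\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}{\bar n}
\newcommand{\mb}{\bar m}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{Optimally Tolerant Closeness Testing With Unequal Sized Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m_1$ draws from an unknown distribution $p$ on $n$ elements and $m_2\le m_1$ draws from an unknown distribution $q$, we wish to distinguish $\|p-q\|_1\le\tau$ from $\|p-q\|_1\ge\eps$ with error probability $\delta$. We determine the largest achievable tolerance $\tau$, up to absolute constant factors, as a function of $n,m_1,m_2$ and $\eps,\delta\le 1/3$. The result holds as soon as the sample sizes exceed, by a constant factor, those needed for $\tau=0$. It improves the tolerance in the theorem of Bhattacharya and Valiant by polynomial factors. For equal sample sizes, and for a known distribution $p$, it closes the $\log n$ gap left open by Canonne, Jain, Kamath and Li, and shows that neither their upper bound nor their lower bound is tight in general. The test is built on an unbiased estimator of one explicit entire function of two variables. The lower bound hides a pair of moment-matched priors among heavier elements on which $p$ and $q$ agree.
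\end{abstract}

\section{Introduction}

Two sources of data are rarely identical, and they are rarely sampled in equal amounts. A test that compares them should therefore accept small discrepancies, and it should be able to exploit a large sample from one source when the other is scarce. Both requirements are delicate when the domain is too large for the distributions to be learned. Each has been studied in depth on its own.

This paper treats the two together. For given sample sizes, we ask for the largest $\tau$ such that $\|p-q\|_1\le\tau$ can be distinguished from $\|p-q\|_1\ge\eps$, and we find it to within a constant factor. As an illustration, let $\eps$ and the error probability be constants and fix $\gamma\in(0,1/3)$. Bhattacharya and Valiant~\cite{BV} showed that, with $m_1=n^{2/3+\gamma}$ draws from $p$, testing requires $m_2=\Theta(n^{2/3-\gamma/2})$ draws from $q$. Their theorem gives tolerance of order $1/m_2=\Theta(n^{-2/3+\gamma/2})$. We show that the optimal tolerance at these sample sizes is
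\[
\Theta\big(n^{-1/3-\gamma/2}\log n\big).
\]
The logarithm is absent at both endpoints, $\gamma=0$ and $\gamma=1/3$. So the answer is strictly larger than interpolation between the equal-sample and known-distribution cases would suggest.

\subsection{Related Work}

Sublinear closeness testing begins with Batu et al.~\cite{BFRSW}. For $\tau=0$, equal sample sizes and constant error, Chan et al.~\cite{CDVV} found the optimal sample size $m_*=\Theta(n^{2/3}/\eps^{4/3}+\sqrt n/\eps^2)$, building on a lower bound of P.~Valiant~\cite{PV}. Unequal sample sizes were considered by Acharya et al.~\cite{AJOS}. Bhattacharya and Valiant~\cite{BV} obtained the optimal tradeoff $m_2=\Theta(\max\{n/(\sqrt{m_1}\eps^2),\sqrt n/\eps^2\})$ for $\eps>n^{-1/12}$, with tolerance $O(1/m_2)$. A footnote of theirs announces, without proof, tolerance $O(\max\{1/\sqrt{m_1},\eps/\sqrt n\})$. Diakonikolas and Kane~\cite{DK} removed the restriction on $\eps$. Diakonikolas et al.~\cite[Theorem 1.5]{DGKPP} then settled the dependence on the error probability $\delta$: up to constant factors in the sample sizes, testing with $\tau=0$ is possible if and only if
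\begin{equation}\label{eq:known}
m_2\,\eps^2\ \ge\ n\sqrt{\log(1/\delta)/\min\{m_1,n\}}+\log(1/\delta).
\end{equation}

When $\tau$ is proportional to $\eps$, testing is closely related to estimating the distance. For that task Valiant and Valiant~\cite{VV} and Jiao, Han and Weissman~\cite{JHW} established the sample size $n/(\eps^2\log n)$.

The work closest to ours is that of Canonne, Jain, Kamath and Li~\cite{CJKL}, who treated intermediate tolerances. Write
\begin{equation}\label{eq:U}
U=n\left(\frac{\tau}{\eps^2}+\frac{\tau^2}{\eps^4}\right).
\end{equation}
For equal sample sizes, constant error, and $\tau$ at most a small multiple of $\eps$, they proved that the sample complexity lies between $\Omega(m_*+U/\log n)$ and $O(m_*+U)$. For known $p$ they proved the same bounds with $\sqrt n/\eps^2$ in place of $m_*$. They left the logarithmic gap as an open question, and suggested that closing it might require higher moments. Their bounds do not cover an unknown $p$ when $m_2\ll m_*$. Kania et al.~\cite{KMWB} obtained analogous rates in Gaussian and density models, again up to logarithmic factors.

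\subsection{Our results}

Logarithms are natural. For $n\ge2$, $m_1\ge m_2$ and $\eps,\delta\in(0,1/3]$, define
\[
B=\log\frac1\delta,\qquad
S=\frac{m_2\eps^2}{n\sqrt{B/\min\{m_1,n\}}+B},\qquad
L=\log S,\qquad
N=\frac{m_2^2\eps^2}{nB}.
\]
Thus $S$ is the factor by which $m_2$ exceeds the requirement~\eqref{eq:known}. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\min\left\{\log N,\ \ L\sqrt{\frac{m_1}{m_2}},\ \ L\max\Big\{1,\sqrt{\frac{nL}{m_2}}\Big\}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $S_0,c_0,C_0>0$ with the following property. Suppose $S\ge S_0$, and let
\[
\tau_0=\min\left\{\eps,\ \ \eps^2\,\frac{m_2\Lambda}{n},\ \ \eps^2\sqrt{\frac{m_2\Lambda}{n}}\right\}.
\]
There is an algorithm that, for any distributions $p,q$ on $[n]$, takes $m_1$ draws from $p$ and $m_2$ draws from $q$, and with probability at least $1-\delta$ distinguishes
\[
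\|p-q\|_1\le c_0\tau_0\qquad\text{versus}\qquad\|p-q\|_1\ge\eps .
\]
It uses $\mathrm{poly}(n,m_1)$ arithmetic operations. No algorithm with these sample sizes and this error probability distinguishes $\|p-q\|_1\le C_0\tau_0$ from $\|p-q\|_1\ge\eps$.
\end{theorem}

By~\eqref{eq:known}, the hypothesis on $S$ is necessary up to the value of $S_0$. In the cases treated in~\cite{CJKL}, the algorithm there corresponds to replacing $\Lambda$ by $1$, and the lower bound to replacing it by $\log n$. Solving for the sample size in Theorem~\ref{thm:main} removes this gap, at every confidence level.

\begin{corollary}\label{cor:main}
Let $\eps,\delta\in(0,1/3]$ and $0\le\tau\le c_0\eps$, and let $U$ be as in~\eqref{eq:U}. The number of draws needed to distinguish $\|p-q\|_1\le\tau$ from $\|p-q\|_1\ge\eps$ with error probability $\delta$ is as follows.
\begin{enumerate}
\item For two unknown distributions and equal sample sizes, it is
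\[
\Theta\left(m_*+\frac{U}{\log(e+U/m_*)}\right),\qquad\text{where }
m_*=\frac{n^{2/3}B^{1/3}}{\eps^{4/3}}+\frac{\sqrt{nB}+B}{\eps^2}.
\]
\item For the worst known $p$, and also for uniform $p$, it is
\[
\Theta\left(m_\circ+\frac{U}{\log(e+U\eps/\sqrt{nB})}
+\min\left\{\frac{U}{\log(e+U/m_\circ)},\ \frac{U^2/n}{\log^3(e+U^2/(nm_\circ))}\right\}\right),
\]
where $m_\circ=(\sqrt{nB}+B)/\eps^2$.
\end{enumerate}
\end{corollary}

For example, take $\eps,\delta$ constant and $U=m_*\log n$ in part~1. The answer is $\Theta(m_*\log n/\log\log n)$, whereas the earlier bounds were $\Omega(m_*)$ and $O(m_*\log n)$. Since our results locate $\tau$ up to a constant factor, they do not address the finer question in which $\eps-\tau\ll\eps$.

Several ingredients of the proof come from earlier work. Replacing a nonsmooth functional by a smooth one that has an unbiased estimator is the method of~\cite{LNS,CL,VV,WY,JHW}. We take from~\cite{JHW} the idea of working with the factorization $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$. A statistic whose mean is quadratic in small discrepancies and linear in large ones is central to~\cite{CJKL}. Our use of a preliminary sample is a variant of the flattening technique of~\cite{DK}. The lower bound combines moment matching by duality~\cite{WY,CJKL} with the masking by heavy elements of~\cite{PV,CDVV,BV}. Our contributions are the surrogate function and its local variance bound (Lemma~\ref{lem:var}), the reduction that gives the optimal dependence on $\delta$, and priors that match each term of~\eqref{eq:Lambda}.

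\subsection{Outline}

Section~\ref{sec:alg} presents the algorithms and the reasoning behind them, and Section~\ref{sec:cor} derives Corollary~\ref{cor:main}. Appendix~\ref{app:moments} bounds the mean and variance of our statistic. Appendices~\ref{app:block} and~\ref{app:full} analyze the algorithms, and Appendix~\ref{app:lb} proves the lower bound.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Here $C$ is an absolute constant that may change from line to line. The algorithm has a small constant parameter $c$. In its analysis $C$ never depends on $c$ or $S_0$: we choose $c$ small enough, and then $S_0$ large enough. We often use $B>1$ and the following consequences of the definitions:
\begin{equation}\label{eq:basic}
m_2\eps^2\ge S\big(\sqrt{nB}+B\big),\qquad
\frac{m_2^2\eps^4\min\{m_1,n\}}{n^2}\ge S^2B,\qquad N\ge S^2,\qquad \Lambda\ge L.
\end{equation}

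\section{Algorithms for Tolerant $\ell_1$ Testing}\label{sec:alg}

The tester cuts the domain at random into $k=\lceil100B\rceil$ blocks, runs a constant-error test on each, and takes a vote. We describe the test for one block first.

\subsection{Tolerant $\ell_1$ Testing: One Block}

Define the even entire function
\[
\psi(z)=\frac1{z^2}\int_0^1\frac{1-\cos tz}{t^2}\,dt=\sum_{j\ge0}\frac{(-1)^jz^{2j}}{(2j+1)(2j+2)!}.
\]
For $\kappa>0$, let
\[
h_\kappa(x,y)=\kappa\,\psi\big(\sqrt{\kappa x}-\sqrt{\kappa y}\big)\,\psi\big(\sqrt{\kappa x}+\sqrt{\kappa y}\big),
\qquad f_\kappa(x,y)=(x-y)^2h_\kappa(x,y).
\]
The product $\psi(a-b)\psi(a+b)$ is even in $a$ and even in $b$. Hence the choice of square roots is immaterial, and $f_\kappa$ is entire on $\mathbb C^2$. Write $f_\kappa(x,y)=\sum_{j,l\ge0}a_{jl}\kappa^{j+l-1}x^jy^l$, where the rational numbers $a_{jl}$ are obtained by multiplying power series. With $(X)_j=X(X-1)\cdots(X-j+1)$, set
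\begin{equation}\label{eq:est}
\widehat f_{\kappa,r}(X,Y)=\sum_{j\le X,\ l\le Y}a_{jl}\,\kappa^{j+l-1}\,\frac{(X)_j}{r^j}\,(Y)_l .
\end{equation}
This finite sum takes $\mathrm{poly}(X+Y)$ arithmetic operations to evaluate. The parameters of the test are
\[
\nb=\frac nk,\qquad \mb=\frac{m_2}{4k},\qquad \ell=cL,\qquad
r=\min\Big\{\frac{m_1}{m_2},\max\Big\{1,\frac{n\ell}{m_2}\Big\}\Big\},
\]
\[
\kappa=\min\{\ell\sqrt r,\ c\log N\},\qquad
T=\mb\,\min\Big\{\eps,\ \eps^2\frac{\mb\kappa}{\nb},\ \eps^2\sqrt{\frac{\mb\kappa}{\nb}}\Big\}.
\]
For $S_0$ large we have $\mb\ge1$ and $\kappa\ge\ell\ge1$. Also $\kappa\ge c^{3/2}\Lambda$, so
\begin{equation}\label{eq:Ttau}
T/\mb\ \ge\ c^{3/2}\tau_0/4 .
\end{equation}
Finally, let $x_i=m_2p_i/4$ and $y_i=m_2q_i/4$.

\begin{algorithm}[H]
\caption{Tolerant Closeness Testing: One Block}\label{alg:block}
The input is a set $A\subseteq[n]$ and independent counts $X_i',X_i\sim\Pois(rx_i)$ and $Y_i\sim\Pois(y_i)$ for $i\in A$.
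\begin{enumerate}
\item If $m_2\ge n\ell$, set $s_i=1$. Otherwise set $s_i=1+X_i'/\ell$. Let $\kappa_i=\kappa/s_i$.
\item Compute $Z=\sum_{i\in A}\widehat f_{\kappa_i,r}(X_i,Y_i)$.
\item ACCEPT if $Z\le c_1T/2$, and REJECT otherwise. The absolute constant $c_1$ is fixed in~\eqref{eq:mean}.
\end{enumerate}
\end{algorithm}

The function $f_\kappa(x,y)$ is comparable to $|x-y|$ once $|x-y|$ exceeds $1/\kappa+\sqrt{(x+y)/\kappa}$, and is quadratic in $x-y$ below that scale. A larger $\kappa$ therefore gives more tolerance. The price is a factor
\[
\exp\Big(C\min\big\{\kappa,\ (\kappa^2(x+y))^{1/3}\big\}\Big)
\]
in the variance. The first term of this minimum allows $\kappa$ of order $L$.

The cube root is what makes the larger sample useful. With the counts $X'_i$ we can recognize the elements with $x_i\gg\ell/r$, and we lower $\kappa_i$ on them. On the remaining elements, if $y_i\lesssim x_i$, the cube root stays $O(\ell)$ until $\kappa$ reaches $\ell\sqrt r$. Elements with $y_i\gg x_i$ cannot be recognized in this way, but their variance is at most $e^{C\kappa}$ times their mean. This accounts for the cap $\kappa\le c\log N$.

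Call $A$ \emph{regular} if $|A|\le20\nb$ and $\sum_{i\in A}(x_i+y_i)\le40\mb$. Write $d_A=\sum_{i\in A}|x_i-y_i|$.

\begin{proposition}\label{prop:block}
There is an absolute constant $c_2\in(0,1)$ such that the following holds when $S\ge S_0$, $n\ge k$, and $A$ is regular. If $d_A\le c_2T$, then Algorithm~\ref{alg:block} accepts with probability at least $0.9$. If $d_A\ge\mb\eps/4$, then it rejects with probability at least $0.9$.
\end{proposition}

\subsection{Tolerant $\ell_1$ Testing: The Whole Domain}

A vote among blocks can fail if the discrepancy is concentrated on a few elements, since most blocks then miss it. Such a discrepancy is already visible in the empirical distributions. Let $K=100k$, and let $\|v\|_{(K)}=\max_{|J|\le K}\sum_{i\in J}|v_i|$.

\begin{algorithm}[H]
\caption{Tolerant Closeness Testing: The Whole Domain}\label{alg:full}
\begin{enumerate}
\item Let $\hat p,\hat q$ be the empirical distributions of $m_2$ draws from each of $p$ and $q$. REJECT if $\|\hat p-\hat q\|_{(K)}>\eps/4$. Otherwise, if $n\le K$, ACCEPT.
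\item Take two disjoint batches of $\Pois(rm_2/4)$ draws from $p$ and one batch of $\Pois(m_2/4)$ draws from $q$. Let $X',X,Y$ be their counts. The draws of step 1 may be reused. If the samples run out, REJECT.
\item Assign each $i\in[n]$ independently and uniformly to one of $k$ blocks, and run Algorithm~\ref{alg:block} on every block. ACCEPT if more than $k/2$ blocks accept, and REJECT otherwise.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:full}
If $S\ge S_0$, then with probability at least $1-\delta$ Algorithm~\ref{alg:full} distinguishes $\|p-q\|_1\le c_2T/(20\mb)$ from $\|p-q\|_1\ge\eps$.
\end{proposition}

Together with~\eqref{eq:Ttau}, this gives the algorithmic half of Theorem~\ref{thm:main}.

\section{Equal Sample Sizes and Identity Testing}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Even for $\tau=0$, the two problems require $\Omega(m_*)$ draws~\cite[Theorem 1.2]{DGKPP} and $\Omega(m_\circ)$ draws~\cite{DGPP}, respectively. Extra draws can be ignored, so we may restrict to sample sizes $m=m_2$ that exceed these quantities by a large constant factor. By Theorem~\ref{thm:main}, the problem is then solvable if $m\Lambda\ge CU$, and only if $m\Lambda\gtrsim U$. To solve for $m$ we use an elementary fact: for $a>0$, $V\ge0$ and $j\in\{1,3\}$, the least $m\ge ea$ with $m\log^j(m/a)\ge V$ is $\Theta(a+V/\log^j(e+V/a))$.

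If $m_1=m_2=m$, then $\Lambda=L$ and $m/m_*\lesssim S\lesssim(m/m_*)^{3/2}$. Hence $m\Lambda\asymp m\log(m/m_*)$, which gives part~1.

For part~2, take $m_1\ge\max\{m,nL\}$, with $S=m/m_\circ$. A tester that knows $p$ can generate these $m_1$ draws itself. Conversely, for such $m_1$ the lower bound holds with $p$ uniform (Proposition~\ref{prop:lb}). The middle term of~\eqref{eq:Lambda} is now redundant, and
\[
m\Lambda=\min\left\{2m\log\frac{m\eps}{\sqrt{nB}},\ \max\Big\{m\log\frac m{m_\circ},\ \Big(nm\log^3\frac m{m_\circ}\Big)^{1/2}\Big\}\right\}.
\]
Apply the fact to each of the three expressions, noting that $\sqrt{nB}/\eps\le m_\circ$.
\end{proof}

\appendix

\section{Expectation and Variance Bounds}\label{app:moments}

In this appendix $\kappa>0$, $r\ge1$ and $x,y\ge0$ are arbitrary. We abbreviate
\[
d=x-y,\qquad \sigma=\sqrt{x+y},\qquad h=h_\kappa(x,y),\qquad f=f_\kappa(x,y)=d^2h,\qquad v=\sigma^2h .
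\]

\subsection{The function $f_\kappa$}

\begin{lemma}\label{lem:psi}
For real $u$ and complex $z$,
\[
\psi(u)\asymp\frac1{1+|u|},\qquad |\psi(u+z)|\lesssim e^{2|z|}\psi(u),\qquad
|\psi(u+z)-\psi(u)|\lesssim\frac{|z|e^{3|z|}}{1+|u|}\,\psi(u).
\]
\end{lemma}

\begin{proof}
Let $\phi(z)=z^2\psi(z)$. The first claim follows from
\[
\phi(u)=|u|\int_0^{|u|}\frac{1-\cos t}{t^2}\,dt\asymp\min\{u^2,|u|\}.
\]
The derivative $\phi'(z)=\int_0^z\frac{\sin t}{t}\,dt$ is bounded on the real line, and $|\sin t/t|\le e^{|\im t|}$ for complex $t$. Integrating vertically gives $|\phi'(z)|\lesssim e^{|\im z|}$, and hence $|\phi(z)|\lesssim|z|e^{|\im z|}$. Since $\psi$ and $\psi'$ are bounded on the unit disc,
\[
|\psi(z)|\lesssim\frac{e^{|\im z|}}{1+|z|},\qquad|\psi'(z)|\lesssim\frac{e^{|\im z|}}{(1+|z|)^2}.
\]
The other two claims now follow from $1+|u|\le(1+|u+z|)e^{|z|}$, the last by integrating $\psi'$ from $u$ to $u+z$.
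\end{proof}

\begin{lemma}\label{lem:h}
We have $h\asymp\big(|d|+\sigma/\sqrt\kappa+1/\kappa\big)^{-1}$. In particular,
\[
h\lesssim\kappa,\qquad h|d|\lesssim1,\qquad 0\le f\lesssim|d|,\qquad vf\lesssim\sigma^2,\qquad v^2\lesssim\min\{\kappa^2\sigma^4,\kappa\sigma^2\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:psi},
\[
1/h\asymp\big(\kappa^{-1/2}+|\sqrt x-\sqrt y|\big)\big(\kappa^{-1/2}+\sqrt x+\sqrt y\big)
=1/\kappa+2\sqrt{\max\{x,y\}/\kappa}+|d| .\qedhere
\]
\end{proof}

\subsection{Expectation and variance of $\widehat f_{\kappa,r}$}

Let $X\sim\Pois(rx)$ and $Y\sim\Pois(y)$ be independent, and write $\widehat f=\widehat f_{\kappa,r}(X,Y)$. Let $\zeta_1,\zeta_2$ be independent standard complex Gaussians, so that each $|\zeta_j|^2$ is exponential with mean $1$. Put
\[
\tilde x=x+\sqrt{x/r}\,\zeta_1,\qquad\tilde y=y+\sqrt y\,\zeta_2 .
\]
The next identity is a form of the classical orthogonality of the Charlier polynomials.

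\begin{lemma}\label{lem:iso}
$\E\widehat f=f$ and $\Var\widehat f=\E|f_\kappa(\tilde x,\tilde y)-f|^2$.
\end{lemma}

\begin{proof}
For all $s,t$,
\[
\E\big[(1+s/r)^X(1+t/r)^X\big]=e^{x(s+t)+xst/r}=\E\, e^{s\tilde x+t\overline{\tilde x}} .
\]
Comparing coefficients gives $\E[(X)_j(X)_{j'}]/r^{j+j'}=\E[\tilde x^j\,\overline{\tilde x}^{\,j'}]$, and both sides equal $x^j$ when $j'=0$. The same holds for $Y$ and $\tilde y$, with $1$ in place of $r$. Summing against the real Taylor coefficients of $f_\kappa$ gives
\[
\E\widehat f=f=\E f_\kappa(\tilde x,\tilde y),\qquad \E\widehat f^{\,2}=\E|f_\kappa(\tilde x,\tilde y)|^2,
\]
which proves the lemma. To justify the summation, note that $|f_\kappa(z_1,z_2)|\le C_\kappa e^{|z_1|+|z_2|}$ by Lemma~\ref{lem:psi}. By Cauchy's estimates, the coefficient of $z_1^jz_2^l$ is at most $C_\kappa e^{j+l}/(j!\,l!)$ in absolute value. Falling factorials of $X$ and $Y$ are nonnegative. So on both the Poisson side and the Gaussian side, the expected absolute values of the terms sum to at most a multiple of $\E e^{2e(|\tilde x|+|\tilde y|)}<\infty$.
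\end{proof}

\begin{lemma}\label{lem:var}
$\Var\widehat f\lesssim G\,(vf+v^2)$, where $G=\exp\big(C\min\{\kappa,(\kappa^2\sigma^2)^{1/3}\}\big)$.
\end{lemma}

\begin{proof}
Let $a=\sqrt x$ and $b=\sqrt y$. Let $a+\alpha$ and $b+\beta$ be square roots of $\tilde x$ and $\tilde y$ with nonnegative real part. Then $|2a+\alpha|\ge\max\{a,|\alpha|\}$, while $|\alpha|\,|2a+\alpha|=|\tilde x-x|\le a|\zeta_1|$. Hence $|\alpha|\le\min\{|\zeta_1|,\sqrt{a|\zeta_1|}\}$, and similarly for $\beta$. With $\xi=|\zeta_1|+|\zeta_2|$ we obtain
\begin{equation}\label{eq:theta}
\theta:=|\alpha|+|\beta|\le\min\{\xi,\sqrt{2\sigma\xi}\}.
\end{equation}

Put $u_\pm=\sqrt\kappa(a\pm b)$ and $z_\pm=\sqrt\kappa(\alpha\pm\beta)$, so that
\[
\tilde h:=h_\kappa(\tilde x,\tilde y)=\kappa\,\psi(u_-+z_-)\,\psi(u_++z_+).
\]
Since $|z_\pm|\le\sqrt\kappa\,\theta$ and $|u_+|\ge|u_-|$, Lemma~\ref{lem:psi} gives
\[
|\tilde h|\lesssim h\,e^{4\sqrt\kappa\theta},\qquad
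|\tilde h-h|\lesssim h\,\frac{\sqrt\kappa\,\theta\,e^{5\sqrt\kappa\theta}}{1+|u_-|}.
\]
As $|d|=|u_-|(a+b)/\sqrt\kappa$, the second bound implies $|d|\,|\tilde h-h|\lesssim h\sigma\xi e^{5\sqrt\kappa\theta}$. Also $\tilde d=\tilde x-\tilde y$ satisfies $|\tilde d-d|\le\sigma\xi$. Therefore
\[
|f_\kappa(\tilde x,\tilde y)-f|\le|\tilde d^2-d^2|\,|\tilde h|+d^2|\tilde h-h|
\lesssim h\,\big(|d|\sigma\xi+\sigma^2\xi^2\big)\,e^{5\sqrt\kappa\theta}.
\]
Now $h^2d^2\sigma^2=vf$ and $h^2\sigma^4=v^2$, so Lemma~\ref{lem:iso} yields
\[
\Var\widehat f\lesssim(vf+v^2)\,\E\big[(1+\xi^4)e^{10\sqrt\kappa\theta}\big].
\]
Young's inequality, applied to each bound in~\eqref{eq:theta}, gives $10\sqrt\kappa\,\theta\le\xi^2/4+C\min\{\kappa,(\kappa\sigma)^{2/3}\}$. Finally, $\E[(1+\xi^4)e^{\xi^2/4}]$ is a finite absolute constant, because $\xi^2/4\le(|\zeta_1|^2+|\zeta_2|^2)/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

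Sums in this appendix run over $i\in A$. We write $d_i,\sigma_i,h_i,f_i,v_i,G_i$ for the quantities of Appendix~\ref{app:moments} at $(\kappa_i,x_i,y_i)$. Given $X'$, the summands of $Z$ are independent, and $Z$ has mean $F=\sum f_i$.

Since $k\asymp B$, the definitions and~\eqref{eq:basic} give
\begin{equation}\label{eq:bar}
\mb\eps^2\gtrsim S\sqrt{\nb},\qquad \mb^2\eps^2/\nb\asymp N .
\end{equation}
As $\nb\ge1$, we get $\mb\eps\gtrsim\sqrt N$ and $\mb^{3/2}\eps^2/\sqrt{\nb}\gtrsim\sqrt{\mb}\gtrsim N^{1/4}$. As $\kappa\ge1$, it follows that
\begin{equation}\label{eq:TN}
T\gtrsim N^{1/4}.
\end{equation}

\subsection{The conditional mean}

If $m_2<n\ell$, then $r\mb\le\nb\ell/4$, so $\E\sum s_i\le20\nb+40r\mb/\ell\le30\nb$. Otherwise $\sum s_i\le20\nb$. In both cases $\sum s_i\le1000\nb$ with probability at least $0.97$. On this event, two applications of the Cauchy--Schwarz inequality, the second with Lemma~\ref{lem:h}, give
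\[
W:=\sum\Big(\frac1{\kappa_i}+\frac{\sigma_i}{\sqrt{\kappa_i}}\Big)\lesssim\frac{\nb}\kappa+\sqrt{\frac{\nb\mb}{\kappa}},
\qquad F\gtrsim\frac{d_A^2}{d_A+W}.
\]
Lemma~\ref{lem:h} also gives $F\lesssim d_A$. So there are absolute constants $c_1,c_2\in(0,1)$ such that, on this event,
\begin{equation}\label{eq:mean}
d_A\ge\mb\eps/4\ \Longrightarrow\ F\ge c_1T,\qquad\qquad d_A\le c_2T\ \Longrightarrow\ F\le c_1T/4 .
\end{equation}

\subsection{The conditional variance}

\begin{lemma}\label{lem:condvar}
With probability at least $0.99$ over $X'$, we have $\Var[Z\mid X']\lesssim S^{-1/4}(T^2+TF)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $m_2\ge n\ell$.} Here $r=1$, $\kappa_i=\kappa=\ell$ and $\mb\ge\nb/4$. By Lemmas~\ref{lem:h} and~\ref{lem:var}, the variance is at most $e^{C\ell}\mb$. By~\eqref{eq:bar},
\[
T^2/\mb\gtrsim\min\{\mb\eps^2,\ \mb^2\eps^4/\nb\}\gtrsim S .
\]
Since $e^{C\ell}=S^{Cc}$, the claim follows for small $c$.

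\medskip\noindent
\emph{Case 2: $m_2<n\ell$.} Now $r\mb=\min\{m_1,n\ell\}/(4k)$.

First consider the elements with $y_i>2x_i$. They satisfy $\sigma_i^2\le3|d_i|$, so $v_i\lesssim1$ and $v_i^2\le9h_if_i\lesssim\kappa f_i$. By Lemma~\ref{lem:var}, the bound $\kappa\le c\log N$, and~\eqref{eq:TN}, their total variance is at most
\begin{equation}\label{eq:unbal}
e^{C\kappa}F\le N^{1/8}F\lesssim N^{-1/8}\,TF\le S^{-1/4}\,TF .
\end{equation}

For the other elements, define $V=\sum_{i:\,y_i\le2x_i}G_i^2v_i^2$. Each of them has $G_i\ge1$ and $G_iv_i\le\sqrt V$, so their total variance is at most
\begin{equation}\label{eq:bal}
C\big(\sqrt V\,F+V\big).
\end{equation}
To bound $V$, put $u_i=rx_i/s_i$. If $X_i'\ge rx_i/2$, then $u_i\le2\ell$. The complementary event has probability at most $e^{-rx_i/8}$, and $u_i\le rx_i$ always. Hence
\begin{equation}\label{eq:mgf}
\E e^{u_i/8}\le e^{\ell/4}+1 .
\end{equation}
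Since $\sigma_i^2\le3x_i$ and $\kappa^2\le\ell^2r$, we have $\kappa_i^2\sigma_i^2\le3\ell^2u_i$. Young's inequality and Lemma~\ref{lem:h} then give
\[
G_i^2\le e^{C\ell^{2/3}u_i^{1/3}}\le e^{C\ell+u_i/16},\qquad
v_i^2\lesssim x_i\min\Big\{\frac{\kappa^2u_i}{r},\kappa\Big\}\le x_i(1+u_i)\min\Big\{\frac{\kappa^2}{r},\kappa\Big\}.
\]
By~\eqref{eq:mgf} and regularity, $\E V\le e^{C\ell}M$, where $M=\mb\min\{\kappa^2/r,\kappa\}$.

We compare $M$ with the square of each of the three terms defining $T$. Since $\mb\ge1$, we have $r\le\nb\ell$, and so $\kappa\le\ell^{3/2}\sqrt{\nb}$. By~\eqref{eq:basic} and~\eqref{eq:bar},
\[
\frac{(\mb\eps)^2}{\mb\kappa}\gtrsim\frac{S}{\ell^{3/2}},\qquad
\frac{(\mb^2\eps^2\kappa/\nb)^2}{\mb\kappa^2/r}=\frac{m_2^2\eps^4\min\{m_1,n\ell\}}{64\,kn^2}\gtrsim S^2,\qquad
\frac{\mb^3\eps^4\kappa/\nb}{\mb\kappa}\gtrsim S^2 .
\]
Thus $\E V\le e^{C\ell}T^2/S\le S^{-1/2}T^2$ for small $c$. By Markov's inequality, $V\le100S^{-1/2}T^2$ with probability at least $0.99$. Substituting in~\eqref{eq:bal} and adding~\eqref{eq:unbal} proves the lemma.
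\end{proof}

With probability at least $0.96$, both~\eqref{eq:mean} and the bound of Lemma~\ref{lem:condvar} hold. Under either hypothesis of the proposition, a wrong answer then requires $|Z-F|\gtrsim T+F$. By Chebyshev's inequality this has conditional probability at most $CS^{-1/4}\le0.01$. This proves Proposition~\ref{prop:block}.\qed

\section{Proof of Proposition~\ref{prop:full}}\label{app:full}

We have $\E\|\hat p-p\|_{(K)}\le\sqrt K\,\E\|\hat p-p\|_2\le\sqrt{K/m_2}$, and changing one draw changes $\|\hat p-p\|_{(K)}$ by at most $2/m_2$. The same is true for $q$. Since $m_2\eps^2\ge S_0B$, McDiarmid's inequality shows that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:top}
\big|\,\|\hat p-\hat q\|_{(K)}-\|p-q\|_{(K)}\big|\le\eps/8 .
\end{equation}
On this event, step 1 rejects if $\|p-q\|_{(K)}\ge\eps/2$, and does not reject if $\|p-q\|_1\le\eps/8$. As $c_2T/(20\mb)\le\eps/8$, this settles the case $n\le K$.

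Suppose $n>K$. Since $rm_2\le m_1$, the samples run out with probability $e^{-\Omega(m_2)}\le\delta/9$. We may therefore analyze the vote with unlimited samples, and combine its failure probability with the two above by a union bound. Given the partition, the blocks vote independently. Suppose at least $0.7k$ of them are each correct with probability at least $0.9$. Then, by Hoeffding's inequality, the vote is wrong with probability at most
\begin{equation}\label{eq:vote}
e^{-2(0.13)^2k}\le\delta^3\le\delta/9 .
\end{equation}
In every partition, at most $k/20$ blocks violate each of the two regularity conditions. So at least $0.9k$ blocks are regular.

\subsection{$\|p-q\|_1\le c_2T/(20\mb)$}

The values $d_A$ sum to $k\mb\|p-q\|_1\le kc_2T/20$, so at most $k/20$ of them exceed $c_2T$. Proposition~\ref{prop:block} applies to at least $0.85k$ blocks, and~\eqref{eq:vote} holds. The total error probability is less than $\delta$.

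\subsection{$\|p-q\|_1\ge\eps$}

By~\eqref{eq:top}, we may assume $\|p-q\|_{(K)}<\eps/2$. Give weight $0$ to the $K$ elements with the largest $|p_i-q_i|$, and weight $|p_i-q_i|$ to every other element. The weights sum to at least $\eps/2$, and each is at most $\eps/(2K)$.

Fix a set of $\lceil k/5\rceil$ block labels. The total weight of these blocks has mean at least $\lceil k/5\rceil\eps/(2k)\ge\eps/10$. If each of them has weight below $\eps/(4k)$, the total is less than half its mean. By the Chernoff bound this has probability at most
\[
\exp\Big(-\frac18\cdot\frac{\eps}{10}\cdot\frac{2K}{\eps}\Big)=e^{-2.5k}.
\]
There are at most $2^k$ sets of labels. So, except with probability $e^{-k}\le\delta/9$, at least $0.8k$ blocks have weight at least $\eps/(4k)$, and hence $d_A\ge\mb\eps/4$. At least $0.7k$ of these are regular. By Proposition~\ref{prop:block} and~\eqref{eq:vote}, the total error probability is at most $\delta/4+3\delta/9<\delta$.\qed

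\section{Lower Bound for Tolerant $\ell_1$ Testing}\label{app:lb}

The following proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lb}
If $S\ge S_0$, then no algorithm with $m_1$ draws from $p$ and $m_2$ draws from $q$ distinguishes $\|p-q\|_1\le C_0\tau_0$ from $\|p-q\|_1\ge\eps$ with error probability at most $\delta$. If $m_1\ge nL$, this holds even when $p$ is known to be uniform.
\end{proposition}

\subsection{Two priors with matching moments}

We use the inequalities of Markov and Bernstein~\cite[Chapter 4]{DL}. If $P$ is a real polynomial of degree at most $D$ with $|P|\le1$ on $[a,b]$, then for $y\in[a,b]$,
\[
|P'(y)|\le\min\left\{\frac{2D^2}{b-a},\ \frac{D}{\sqrt{(y-a)(b-y)}}\right\}.
\]

\begin{lemma}\label{lem:priors}
Let $\lambda,R>0$, let $D\ge1$ be an integer, and set
\[
I=[\max\{0,\lambda-R\},\ \lambda+R],\qquad w=\max\left\{\frac R{D^2},\ \frac{\sqrt{R\min\{\lambda,R\}}}{D}\right\}\le R .
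\]
For $0<t\le\min\{\lambda,w/100\}$ there are probability measures $\mu_0,\mu_1$ on $I$ with the following properties, where $\nu=\mu_1-\mu_0$.
\begin{enumerate}
\item[(a)] $\mu_0(\{\lambda\})\ge0.9$, and $\mu_1$ gives mass at least $0.45$ to each of $\lambda-t$ and $\lambda+t$.
\item[(b)] $\int|y-\lambda|\,d\mu_0\le4t^2/w$.
\item[(c)] Let $z$ be real, with $|y-z|\le2R$ for all $y\in I$. Then $\int(y-z)^jd\nu=0$ for $0\le j\le D$, and $\big|\int(y-z)^jd\nu\big|\le9j^3t^2(2R)^{j-2}$ for $j>D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ have degree at most $D$, and write $\|P\|_J=\max_J|P|$. We claim that
\begin{equation}\label{eq:BM}
|P'(y)|\le2\|P\|_I/w\qquad\text{for }y\in I\text{ with }|y-\lambda|\le w/2 .
\end{equation}
If $\lambda<R/D^2$, then $w=R/D^2$, and this follows from Markov's inequality. Otherwise $w=\sqrt{R\min\{\lambda,R\}}/D\le\min\{\lambda,R\}$. The distances from $y$ to the two endpoints of $I$ are then at least $\min\{\lambda,R\}/2$ and $R/2$, and Bernstein's inequality gives the claim.

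Let $J=\{y\in I:|y-\lambda|\ge w/8\}$. Every point of $I\setminus J$ is within $w/4$ of $\lambda+w/8\in J$. So~\eqref{eq:BM} gives $\|P\|_I\le\|P\|_J+\|P\|_I/2$, that is, $\|P\|_I\le2\|P\|_J$. Using~\eqref{eq:BM} again,
\[
\Big|\frac t2\big(P(\lambda+t)-P(\lambda-t)\big)\Big|\le\frac{4t^2}{w}\,\|P\|_J .
\]
By the Hahn--Banach and Riesz representation theorems, the linear functional on the left equals $\int P\,d\omega$ for a signed measure $\omega$ on $J$ with $|\omega|(J)\le4t^2/w$. Define $d\eta=d\omega/(y-\lambda)$, with Jordan decomposition $\eta=\eta_+-\eta_-$. Then $|\eta|(J)\le32t^2/w^2<0.01$.

Let $\mu_0$ consist of $0.9\eta_+$. Let $\mu_1$ consist of $0.9\eta_-$ and atoms of mass $0.45$ at $\lambda\pm t$. In each case put the remaining mass at $\lambda$. Properties (a) and (b) are immediate. For any polynomial $Q$,
\[
\frac1{0.9}\int Q\,d\nu=\frac{Q(\lambda+t)+Q(\lambda-t)}2-Q(\lambda)-\int\frac{Q(y)-Q(\lambda)}{y-\lambda}\,d\omega(y).
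\]
If $\deg Q\le D$, this vanishes, by the definition of $\omega$ applied to $P(y)=(Q(y)-Q(\lambda))/(y-\lambda)$. In general it is at most $\frac{t^2}2\|Q''\|_I+\frac{4t^2}w\|Q'\|_I$ in absolute value. For $Q=(y-z)^j$ with $j>D$, the bound $w\ge R/D^2$ shows that this is at most $t^2(2R)^{j-2}(j^2/2+8jD^2)$, which proves (c).
\end{proof}

\subsection{The hard instances}

We now prove Proposition~\ref{prop:lb}. If $C_0\tau_0\ge\eps$, the hypotheses overlap and there is nothing to prove. If $n\le SB$, then $m_2\eps^2\ge n$ by~\eqref{eq:basic}, and $\tau_0=\eps$. So we assume $n>SB$. For the rest of the paper, set
\[
r=\frac{m_1}{m_2},\qquad\lambda=\frac{5m_2}{n},\qquad t=3\eps\lambda\le\lambda,\qquad\text{so that}\quad nt^2=225\,NB .
\]
Let $C_1$ be a large absolute constant, fixed in Lemma~\ref{lem:close}. From here on, implied constants may depend on $C_1$ unless we say otherwise. We choose $z,R,D$ according to which term of~\eqref{eq:Lambda} is smallest.

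\begin{description}
\item[\emph{Case 1:} $\Lambda<\log N$.] Take $z=\max\{\lambda,L/r\}$, $R=\sqrt{zL}$ and $D=\lceil C_1L\rceil$.
\item[\emph{Case 2:} $\Lambda=\log N$.] Take $z=\lambda$, $R=\Lambda$ and $D=\lceil C_1\Lambda\rceil$. Here $\Lambda\ge2L$, so the third term of~\eqref{eq:Lambda} forces $nL/m_2\ge4$. Hence $\lambda\le5L/4\le R$.
\end{description}

In both cases the quantity $w$ of Lemma~\ref{lem:priors} satisfies
\begin{equation}\label{eq:w}
w\gtrsim\max\big\{1/\Lambda,\ \sqrt{\lambda/\Lambda}\big\}.
\end{equation}
This is immediate in Case 2. In Case 1 with $\lambda\le L$, it follows from $\lambda\le z\le R$ and $L^2/R=L\min\{\sqrt{L/\lambda},\sqrt r\}\le\Lambda$. In Case 1 with $\lambda>L$, we have $R=\sqrt{\lambda L}<\lambda$, so $w=R/D\gtrsim\sqrt{\lambda/L}$, and~\eqref{eq:w} follows from $\Lambda\ge L\ge1$.

By~\eqref{eq:w},
\begin{equation}\label{eq:tau1}
\frac{\eps^2\lambda}{w}\lesssim\tau_1:=\eps^2\min\Big\{\frac{m_2\Lambda}{n},\sqrt{\frac{m_2\Lambda}{n}}\Big\}.
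\end{equation}
Note that $\tau_0=\min\{\eps,\tau_1\}$. If $t>w/100$, then~\eqref{eq:tau1} gives $\eps\lesssim\tau_1$, so $C_0\tau_0\ge\eps$ for $C_0$ large. We may therefore assume that $t\le w/100$ and $\tau_0=\tau_1$. Let $\mu_0,\mu_1$ be given by Lemma~\ref{lem:priors}.

Under hypothesis $b\in\{0,1\}$, generate pairs $(x_i,y_i)$ independently for $i\in[n]$, as follows. With probability $\pi=\lambda/(1000z)$, element $i$ is a \emph{mask}, and $x_i=y_i=z$. Otherwise $x_i=\lambda$ and $y_i\sim\mu_b$. Put $p=x/\|x\|_1$ and $q=y/\|y\|_1$. If $m_1\ge nL$, then $z=\lambda$ and $p$ is uniform.

Given these pairs, the observations are independent counts $X_i\sim\Pois(rx_i)$ and $Y_i\sim\Pois(y_i)$. Let $P_b$ be the unconditional law of $(X_1,Y_1)$, so that the observations have law $P_b^{\otimes n}$.

\begin{lemma}\label{lem:good}
Under either hypothesis, the following hold with probability at least $1-\delta/5$. First, $\sum X_i\ge m_1$ and $\sum Y_i\ge m_2$. Second, $\|p-q\|_1\le C_0\tau_0$ if $b=0$, and $\|p-q\|_1\ge\eps$ if $b=1$.
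\end{lemma}

\begin{proof}
We use the following form of the Chernoff bound. A sum of independent variables with values in $[0,a]$ exceeds $u$ with probability at most $2^{-u/a}$, provided $u$ is at least six times its mean. Consider four events.
\begin{enumerate}
\item If $b=0$, at least $0.44n$ pairs equal $(\lambda,\lambda)$. If $b=1$, at least $0.44n$ pairs equal each of $(\lambda,\lambda\pm t)$. By Hoeffding's inequality this fails with probability $e^{-\Omega(n)}$. It implies $\|x\|_1,\|y\|_1\ge0.44n\lambda=2.2m_2$.
\item $\sum X_i\ge m_1$ and $\sum Y_i\ge m_2$. Given the first event, this fails with probability $e^{-\Omega(m_2)}$.
\item There are at most $n\lambda/(10z)$ masks, so that $\|x\|_1\le1.1n\lambda$. This fails with probability at most $2^{-n\lambda/(10z)}$, and $n\lambda/z\ge\min\{n,5m_1/L\}\ge SB/L$.
\item If $b=0$, then $\|x-y\|_1\le24nt^2/w$. By Lemma~\ref{lem:priors}(b) and $w\le R$, this fails with probability at most $2^{-24nt^2/R^2}$. In Case 1, $R^2\le L\max\{\lambda,L\}$, so $nt^2/R^2\gtrsim\min\{m_2\eps^2/L,NB/L^2\}\ge SB/L^2$. In Case 2, $nt^2/R^2\gtrsim NB/\log^2N\gtrsim SB$.
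\end{enumerate}
The total failure probability is $e^{-\Omega(SB/L^2)}$, which is at most $\delta/5$ for $S_0$ large. Suppose all four events hold. If $b=0$, then by~\eqref{eq:tau1},
\[
\|p-q\|_1\le\frac{2\|x-y\|_1}{\|x\|_1}\lesssim\frac{t^2}{\lambda w}\lesssim\tau_0 .
\]
If $b=1$, let $\alpha=\|x\|_1/\|y\|_1$. Considering $\alpha\ge1/2$ and $\alpha<1/2$ in turn,
\[
|\lambda-\alpha(\lambda+t)|+|\lambda-\alpha(\lambda-t)|\ge\max\{2\alpha t,\ 2(1-\alpha)\lambda\}\ge t .
\]
Hence $\|p-q\|_1=\|x-\alpha y\|_1/\|x\|_1\ge0.44nt/(1.1n\lambda)\ge\eps$.
\end{proof}

\subsection{Indistinguishability}

Let $\rho=\sum_{j,l}\sqrt{P_0(j,l)P_1(j,l)}$ be the Hellinger affinity. Recall that $1-\rho$ is at most $\chi^2(P_1\|P_0)$, and also at most $\|P_1-P_0\|_1$.

\begin{lemma}\label{lem:close}
If $C_1$ is a sufficiently large absolute constant, then $1-\rho\le B/(1000n)$.
\end{lemma}

\begin{proof}
Implied constants in this proof do not depend on $C_1$. Write $g_y(l)=e^{-y}y^l/l!$. Then
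\[
P_1(j,l)-P_0(j,l)=(1-\pi)\,g_{r\lambda}(j)\int g_y(l)\,d\nu(y).
\]

\emph{Case 1.} The masks ensure that $P_0(j,l)\ge\pi\, g_{rz}(j)g_z(l)$. Apply the identity
\[
\sum_l \frac{g_y(l)g_{y'}(l)}{g_z(l)}=e^{(y-z)(y'-z)/z}
\]
in each coordinate, and expand the exponential for the second coordinate. This gives
\[
\chi^2(P_1\|P_0)\le\frac{e^{r(z-\lambda)^2/z}}{\pi}\sum_{j\ge0}\frac{\big(\int(y-z)^jd\nu\big)^2}{j!\,z^j}.
\]
Either $z=\lambda$, or $\lambda<z=L/r\le R$. In both situations $r(z-\lambda)^2/z\le L$, and $|y-z|\le2R$ on $I$. By Lemma~\ref{lem:priors}(c) and $R^2=zL$, the sum is at most
\[
\frac{t^4}{z^2}\sum_{j>D}\frac{81j^6(4L)^{j-2}}{j!}\le\frac{81t^4}{z^2}\sum_{j>D}\Big(\frac{256e}{C_1}\Big)^j\le\frac{t^4}{z^2}\,e^{-D}.
\]
Since $\lambda/z\le\min\{1,5m_1/n\}$, we obtain
\[
n\chi^2(P_1\|P_0)\lesssim e^{L-D}\,\frac{n\eps^4\lambda^3}{z}\lesssim e^{L-D}\,\frac{m_2^2\eps^4\min\{m_1,n\}}{n^2}\lesssim S^{3-C_1}B .
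\]
The last step holds because $n>B$, so the first term in the denominator of $S$ is the larger one.

\medskip
\emph{Case 2.} Here $I\subseteq[0,2R]$. Expand $e^{-y}$ in $g_y(l)$ and apply Lemma~\ref{lem:priors}(c) with center $0$:
\[
\|P_1-P_0\|_1\le\sum_{j\ge0}\frac{2^j}{j!}\Big|\int y^jd\nu\Big|\le t^2\sum_{j>D}\frac{9j^32^j(2R)^{j-2}}{j!}\le t^2e^{-D}.
\]
Hence $n\|P_1-P_0\|_1\le225N^{1-C_1}B$.

In both cases the bound is at most $B/1000$ for $C_1$ large.
\end{proof}

Suppose an algorithm as in Proposition~\ref{prop:lb} existed. Given the counts, list the corresponding domain elements in uniformly random order. Conditionally on $(x,y)$ and on their lengths, the two lists consist of independent draws from $p$ and from $q$. Run the algorithm on the first $m_1$ and $m_2$ entries, and answer arbitrarily if a list is too short. By Lemma~\ref{lem:good}, this tests $P_0^{\otimes n}$ against $P_1^{\otimes n}$ with error probabilities summing to at most $2.4\delta$.

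On the other hand, by Le Cam's inequality the error probabilities of any test sum to at least $1-\sqrt{1-\rho^{2n}}$. Lemma~\ref{lem:close} gives $\rho^{2n}\ge\delta^{1/100}$. For $\delta\in[0.1,1/3]$ the sum therefore exceeds $0.84>2.4\delta$. For $\delta<0.1$ it is at least $\delta^{1/100}/2>2.4\delta$. This contradiction proves Proposition~\ref{prop:lb}.\qed

\end{document}
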